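# Limits of Untangling: Optimal Fixed Feature Maps for Randomly Oriented Perceptual Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensory hierarchies and deep networks are thought to recognize objects by untangling their perceptual manifolds, so that a linear readout can separate more objects per neuron. The theory of Chung, Lee and Sompolinsky computes this capacity for a given representation. We ask how large any representation can make it. We consider independent, randomly oriented manifolds in $\mathbb R^n$, with a fixed compact shape that has no isolated points. An arbitrary map to $N$ neurons is chosen before the manifolds and their labels are drawn. The readout must keep a fixed positive margin relative to its root mean square response.

For $n^{k-1}\ll N\ll n^k$, we prove that the best capacity is exactly the perceptron capacity of the $k$-th tensor power of the manifold, provided that $k$ is even or that no two points of a manifold form an obtuse angle. Random polynomials of degree $k$ attain it. Thus the optimum is known for every such shape, obtuse or not, when $n\ll N\ll n^2$. Without obtuse angles, no fixed network of any depth improves on the linear capacity. For convex manifolds of any size, the possible gain tends to one as their statistical dimension grows. In contrast, wide rings can be untangled.

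## I. Introduction

An object can be seen in many poses, and each pose evokes a different pattern of neural activity. Together these patterns form the object's perceptual manifold. A leading account of invariant recognition holds that successive layers reshape the manifolds until a single neuron can tell them apart [1].

Chung, Lee and Sompolinsky [2] made this account quantitative. Extending the results of Cover [3] and Gardner [4] for points, they computed the number $\alpha_{\rm M}$ of randomly oriented, randomly labeled manifolds per neuron that a perceptron can separate. They proposed to measure untangling by the change in capacity and geometry across layers. They left open how manifolds behave under nonlinear maps, in particular under the expansions that are needed when the input is not linearly separable.

Later work measured capacity in deep networks, where training raises it and random weights do little [5]. The theory has been extended to correlated manifolds [6] and to gated readouts [7], and bounds are known for quadratic kernels [8]. Random expansions are known to amplify the variability of noisy clusters [9]. Each of these results concerns a specified representation. What is the largest capacity that *any* representation can reach, and which one reaches it?

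We study this question in the ensemble of [2]. Throughout, the shape has no isolated points, the margin is fixed and positive, and the feature map does not depend on the particular manifolds or labels. The map is otherwise arbitrary, and may have been trained on other objects from the same ensemble. Our results are as follows.

- We find the exact optimum for a map from $n$ inputs to $N$ neurons with $n^{k-1}\ll N\ll n^k$ (Sec. II). It is the formula of [2], evaluated on the $k$-th tensor power of the manifold. This holds for every shape when $k$ is even, and for shapes without obtuse angles when $k$ is odd. For the latter shapes, $\alpha_{\rm M}$ bounds the capacity of all feature maps, whatever $n$ is.
- We derive a cavity inequality that requires neither Gaussian features nor concentration of their inner products (Sec. III). We then show that the relevant Gram matrices are entrywise products of a power of the input Gram matrix with a positive semidefinite matrix (Sec. IV).
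- For convex manifolds we drop the condition on angles, at the cost of a factor that tends to one as $\alpha_{\rm M}(0)\to0$ (Sec. IV D).
- For small manifolds, an optimal expansion multiplies the effective margin of [2] by $\sqrt k$. For wide rings at small margin, quadratic features raise the capacity from about $2/5$ to about $2/3$ (Sec. V).

The case $k=1$ is a counterpart, for capacity, of the optimality of half-spaces for noise stability, whose multipoint form has the same condition on angles [10]. Steps at integer powers of the dimension are familiar from random feature regression [11]. Here they apply to all feature maps.

## II. Model of Manifolds and Feature Maps

**Manifolds:** As in [2], the shape is a compact set $\mathcal S\subset\{s\in\mathbb R^{D+1}:s_{D+1}=1\}$. Object $\mu=1,\dots,P$ in pose $s$ evokes the input $G^\mu s\in\mathbb R^n$. The matrices $G^\mu$ have independent standard Gaussian entries, and the labels $y^\mu=\pm1$ are independent and uniform.

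Write $\hat s=s/|s|$ and $\rho(s,s')=\hat s\cdot\hat s'$. Distinct poses have $|\rho|<1$. We call $\mathcal S$ *acute* if $\rho\ge0$ throughout. Every shape of radius at most one about $(0,\dots,0,1)$ is acute.

**Feature maps and readouts:** A feature map is any Borel map $\phi:\mathbb R^n\to\mathbb R^N$. It may be random, if it is independent of the manifolds and labels. A readout $f=w\cdot\phi$ is *normalized* if, for a fresh matrix $G$,

$$\mathbb E_G\,f(Gs)^2\le|s|^2\qquad\text{for all }s\in\mathcal S .$$

For $\phi(x)=(x_1,\dots,x_N)/\sqrt N$, this is the usual constraint $|w|^2\le N$. The readout *classifies* manifold $\mu$ with margin $\kappa$ if $y^\mu f(G^\mu s)\ge\kappa$ for every $s\in\mathcal S$.

We fix $\mathcal S$, $\kappa$ and the load $\alpha>0$, and let $N\to\infty$ with $P=\lfloor\alpha N\rfloor$ and $n=n(N)$.

- The load is *attained* if, for some sequence of feature maps, the probability that a normalized readout classifies all $P$ manifolds tends to one.
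- The load is *excluded* if, for every sequence of feature maps and every allowance of $o(P)$ errors, the probability that a normalized readout classifies all the remaining manifolds tends to zero.

**Lifted manifolds:** For $k\ge1$, put $s^{(k)}=|s|\,\hat s^{\otimes k}\in\mathbb R^q$, where $q=(D+1)^k$. With $T$ standard Gaussian in $\mathbb R^q$, define

$$\alpha_k^{-1}(\kappa)=\mathbb E\,F(T),\qquad F(T)=\min\{|v-T|^2:\ v\cdot s^{(k)}\ge\kappa\ \ \forall s\in\mathcal S\}.\tag{1}$$

For $k=1$ this is the capacity $\alpha_{\rm M}(\kappa)$ of [2]. Since $e_{D+1}^{\otimes k}\cdot s^{(k)}=|s|^{1-k}$ is bounded below, (1) is finite and continuous in $\kappa\ge0$.

**Theorem 1.** *Let $\mathcal S$ have no isolated points, and let $\kappa>0$ and $k\ge1$.*

*(a) Suppose that $k$ is even or $\mathcal S$ is acute. If $N/n^{k-1}\to\infty$, every load $\alpha>\alpha_k(\kappa)$ is excluded.*

*(b) If $N/n^k\to0$, or if $k=1$ and $N\le n$, every load $\alpha<\alpha_k(\kappa)$ is attained.*

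**Theorem 2.** *For every $\varepsilon>0$ there is $\delta_0$ with the following property. If $\mathcal S$ is convex and $\alpha_{\rm M}^{-1}(0)\ge\delta_0$, then every load above $(1+\varepsilon)\alpha_{\rm M}(0)$ is excluded, for every $\kappa>0$ and every $n(N)$.*

Adding $\kappa e_{D+1}$ to $v$ in (1) shows that $\alpha_{\rm M}^{-1/2}(\kappa)\le\alpha_{\rm M}^{-1/2}(0)+\kappa$. So at fixed margin, linear features with $N\le n$ match Theorem 2 asymptotically.

Part (b) of Theorem 1 is proved in Appendix C. The next two sections prove the upper bounds. By conditioning, it suffices to treat deterministic feature maps.

## III. Statistical Mechanical Theory

We first study a smooth learning problem in which each manifold is represented by $m$ feature vectors, the columns of an $N\times m$ matrix $X$. Each manifold also carries a smooth convex loss $\ell:\mathbb R^m\to[0,\infty)$.

We generate the label as $y=\operatorname{sign}\xi$, where $\xi$ is an independent standard Gaussian. Fix $\eta>0$ and a smooth $\theta:\mathbb R\to[0,1]$ that vanishes on $(-\infty,\eta]$ and equals one on $[2\eta,\infty)$. For independent copies $(X^\mu,\ell^\mu,\xi^\mu)$, set

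$$L(z,\xi)=\theta(\xi)\ell(z)+\theta(-\xi)\ell(-z),\qquad \mathcal L(w)=\tfrac12|w|^2+\sum_{\mu=1}^PL^\mu(X^{\mu\top}w,\xi^\mu).$$

**Proposition 3.** *Fix $m$, $\eta$ and $\alpha$. Suppose that $\|X\|$, $\ell(0)$ and the first three derivatives of $\ell$ are bounded by a constant, and that $\mathbb E|X^\top v|^4=O(N^{-2})$ uniformly over unit vectors $v$. Then there are a deterministic matrix $W\succeq0$, a vector $w\sim\mathcal N(0,W)$ independent of $(X,\ell,\xi)$, and a random vector $\Delta$, such that*

$$P\,\mathbb E\,\Delta\Delta^\top\preceq W\tag{2}$$

*and, in probability,*

$$\min\mathcal L=\tfrac12\operatorname{tr}W+P\,\mathbb E\,L\big(X^\top(w+\Delta),\xi\big)+o(N).\tag{3}$$

The proof is in Appendix A. In the language of [2], $w$ is the Gaussian field produced by all the other manifolds, and $\Delta$ is the correction supplied by one manifold's anchor point. Inequality (2) limits the size of this correction. Its mean square is at most $N/P$ when measured in the metric $W^{-1}$.

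## IV. Manifold Geometry

### A. Gram matrices of nonlinear features

The symbol $\circ$ denotes the entrywise product of matrices.

**Lemma 4.** *Fix finitely many poses $s$, a degree $d$ and a constant $C$. For each pose, let $p_s$ be an $\mathbb R^N$-valued polynomial of degree at most $d$ in $G\hat s$, with $\mathbb E\,p_sp_s^\top\preceq CI/N$. If $N/n^{k-1}\to\infty$, there is a random matrix $B\succeq0$ such that*

$$\mathbb E\,\big|\,p_s\cdot p_{s'}-\rho(s,s')^kB_{ss'}\big|\to0\qquad\text{for all }s,s'.$$

The proof is in Appendix B. The matrix $B$ need not concentrate. It does not, for example, when the features are gated by a few context variables.

### B. From Gram matrices to capacity

Fix poses $s_1,\dots,s_m\in\mathcal S$. Put $\Sigma_{ij}=\rho(s_i,s_j)^k$, and let $\mathcal C=\{\Sigma\circ B:B\succeq0\}$, which is a closed cone. For $V\succeq0$ define

$$\psi(V)=\mathbb E\sup_{\lambda\ge0}\big[2\lambda\cdot(\kappa\mathbf 1-h)-\lambda^\top V\lambda\big],\qquad h\sim\mathcal N(0,V).\tag{4}$$

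By convex duality, this is the inverse capacity (1) of $m$ points with Gram matrix $V$. It is infinite if some $V_{ii}=0$.

**Proposition 5.** *Let $\mathcal S$ have no isolated points, let $\kappa>0$, and suppose that $N/n^{k-1}\to\infty$. Suppose that, for some $A>0$ and $b_i\ge0$,*

$$\psi(V)\ge Q(V):=A+\sum_ib_i\Big(1-\frac{V_{ii}}{|s_i|^2}\Big)\qquad\text{for all }V\in\mathcal C.\tag{5}$$

*Then every load $\alpha>1/A$ is excluded.*

*Proof.* We may assume that all $b_i>0$. Indeed, (5) remains true if we add a small $\epsilon$ to each $b_i$ and subtract $m\epsilon$ from $A$. Put $b=\sum_ib_i$ and $C_1=4b\sum_i|s_i|^2/b_i$.

Suppose that, along a subsequence, a normalized readout with $o(P)$ errors exists with probability at least $p_0>0$. We show that $1/\alpha\ge A$.

**Constants.** Fix $\eta\in(0,1/6)$ and put $C_0^2=C_1/\eta$. Let $\psi_\beta$ be (4) with the extra constraint $\sum_i\lambda_i\le\beta$. These functions are continuous and nonnegative, and they increase to $\psi$ as $\beta\to\infty$. By compactness, there are $\beta,\tau>0$ such that

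$$\psi_\beta(V)\ge Q(V)-\eta\quad\text{if }V\succeq0,\ \ \|V\|\le C_0^2/\eta,\ \ \operatorname{dist}(V,\mathcal C)\le\tau .\tag{6}$$

Put $c=2\beta(1+2/\alpha)/\eta$. We will choose a small radius $r\le\eta$, then a large integer $M$, and then a large degree $d$, none of them depending on $N$. Since $\mathcal S$ has no isolated points, it contains a set $I_i$ of $M$ distinct poses within distance $r$ of each $s_i$.

**Whitening and averaging.** Consider the readouts for which

$$\|f\|_*^2=\sum_i\frac{b_i}{b}\,\operatorname*{avg}_{s\in I_i}\frac{\mathbb E f(Gs)^2}{|s|^2}$$

is finite. Those of norm zero vanish almost surely at the chosen poses and can be ignored. Replace $\phi$ by an orthonormal basis divided by $\sqrt N$, padded with zeros. Every normalized readout is then $w\cdot\phi$ with $|w|^2\le N$, and $\operatorname{avg}_{s\in I_i}\mathbb E\,\phi(Gs)\phi(Gs)^\top\preceq C_1I/N$.

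Let $\phi_s$ be the part of $\phi(Gs)$ of Hermite degree at most $d$ in $G\hat s$. Define

$$x_i=\operatorname*{avg}_{s\in I_i}\phi_s,\qquad e_i=\operatorname*{avg}_{s\in I_i}\phi(Gs)-x_i,\qquad \tilde X=[x_1,\dots,x_m].$$

Jensen's inequality gives $\mathbb E\|\tilde X\|^2\le C_1$ and

$$\sum_i\frac{b_i}{|s_i|^2}\,\mathbb E\,x_ix_i^\top\preceq(1+r)^2\,\frac bN\,I .\tag{7}$$

Hypercontractivity gives $\mathbb E(v\cdot x_i)^4\le9^dC_1^2/N^2$ for unit $v$.

Let $\rho_*<1$ be the largest value of $|\rho|$ between distinct poses of the same $I_i$. Components of degree above $d$ at two such poses have correlation at most $\rho_*^d$ in absolute value. Hence $\mathbb E\,e_ie_i^\top\preceq\vartheta^2I/N$, where $\vartheta^2=C_1(1/M+\rho_*^d)$. Symmetrization and the contraction principle give

$$\mathbb E\sup_{|w|^2\le N}\sum_\mu|w\cdot e_i^\mu|\le\vartheta\,\big(P+4\sqrt{NP}\big).$$

Choose $M$ and $d$ so large that, with probability at least $1-p_0/2$, the sum of these $m$ suprema is at most $\eta N/c$.

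**The smooth problem.** Let $g$ be smooth and convex, with bounded derivatives, and with $(t-1/c)_+\le g(t)\le t_+$. If $\|\tilde X\|\le C_0$, put $X=\tilde X$ and $\ell(z)=c\sum_ig(\kappa-z_i)$. Otherwise put $X=0$ and $\ell=0$. Proposition 3 applies to this choice.

A manifold classified by $w\cdot\phi$ has $y\,w\cdot(x_i+e_i)\ge\kappa$ for all $i$, so its loss is at most $c\sum_i|w\cdot e_i|$. The $o(P)$ other manifolds contribute $o(N)$ in probability, by Cauchy–Schwarz and Lemma 8 below. Therefore $\min\mathcal L\le(\frac12+\eta+o(1))N$ with probability bounded away from zero. By (3), for large $N$,

$$\operatorname{tr}W\le(1+4\eta)N,\qquad \mathbb E\,L\big(X^\top(w+\Delta),\xi\big)\le2/\alpha .$$

From now on, $w$ and $\Delta$ are the vectors of Proposition 3. The event $\mathcal A=\{\|\tilde X\|\le C_0,\ |\xi|\ge2\eta\}$ has probability at least $1-3\eta$. On $\mathcal A$, the margin deficit

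$$t=\max_i\big(\kappa-y\,x_i\cdot(w+\Delta)\big)_+$$

is at most $(L+1)/c$. Our choice of $c$ thus gives $2\beta\,\mathbb E[t\mathbf 1_{\mathcal A}]\le\eta$.

**The cost of one correction.** Obtain $W_0$ from $W$ by capping its eigenvalues at $1/\eta$. Write $w=w_0+w_1$, with independent Gaussian terms of covariances $W_0$ and $W-W_0$, jointly independent of the manifold and of $\xi$. By (2), $\Delta$ lies in the range of $W$. Taking inverses on that range,

$$P\,\mathbb E|W_0^{-1/2}\Delta|^2\le\operatorname{tr}(W_0^{-1}W)\le N+\eta\operatorname{tr}W\le(1+2\eta)N .$$

Put $V=\tilde X^\top W_0\tilde X$. On $\mathcal A$, every $\lambda\ge0$ with $\sum_i\lambda_i\le\beta$ satisfies

$$|W_0^{-1/2}\Delta|^2\ge2y\,\lambda\cdot X^\top\Delta-\lambda^\top V\lambda\ge2\lambda\cdot(\kappa\mathbf 1-yX^\top w)-\lambda^\top V\lambda-2\beta t .$$

Take for $\lambda$ a maximizer in the definition of $\psi_\beta(V)$, with $h=yX^\top w_0$. The term containing $w_1$ then has mean zero, and we obtain

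$$(1+2\eta)N/P\ \ge\ \mathbb E\big[\mathbf 1_{\mathcal A}\,\psi_\beta(V)\big]-\eta .\tag{8}$$

**Conclusion.** Apply Lemma 4 to $p_s=W_0^{1/2}\phi_s$. Average the resulting matrix over the blocks $I_i\times I_j$ to get an $m\times m$ matrix $\bar B\succeq0$. On each block, $\rho^k$ differs from $\Sigma_{ij}$ by $O(kr)$. Also $\operatorname{avg}_{I_i}\mathbb E|p_s|^2\le C_1/\eta$. It follows that

$$\mathbb E|V_{ij}-\Sigma_{ij}\bar B_{ij}|\le O(krC_1/\eta)+o(1),$$

with an absolute implied constant. We can therefore choose $r$, before $M$ and $d$, so that $\operatorname{dist}(V,\mathcal C)\le\tau$ with probability at least $1-\eta$ for large $N$.

Since $Q\le A+b$, (6) shows that the right side of (8) is at least $\mathbb E\,Q(V)-4\eta(A+b)-2\eta$. By (7),

$$\mathbb E\,Q(V)\ge A+b-b(1+r)^2(1+4\eta).$$

Letting $N\to\infty$ and then $\eta\to0$ gives $1/\alpha\ge A$. ∎

### C. Entrywise products cannot raise the capacity

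**Lemma 6.** *Suppose that $\Sigma$ has nonnegative entries. Then (5) holds, for some $b_i\ge0$, with $A=\psi(V^0)$, where $V^0_{ij}=s_i^{(k)}\cdot s_j^{(k)}$.*

*Proof.* Put $\Psi(a)=\sup_{\lambda\ge0}[2\lambda\cdot a-\lambda^\top\Sigma\lambda]$. Since $\lambda^\top\Sigma\lambda\ge|\lambda|^2$ for $\lambda\ge0$, we have $0\le\Psi(a)\le|a|^2$. Let $B\succeq0$ have unit diagonal, and let $Z\sim\mathcal N(0,\Sigma)$ and $Z'\sim\mathcal N(0,\Sigma\circ B)$. We claim that

$$\mathbb E\,\Psi(a-Z')\ge\mathbb E\,\Psi(a-Z)=:\Theta(a)\qquad\text{for all }a.\tag{9}$$

By replacing $\Sigma$ with $\Sigma+\epsilon I$ and letting $\epsilon\to0$, we may assume that both covariances are invertible. Then $\Psi$ is piecewise quadratic, with a Lipschitz gradient. Almost everywhere its Hessian is $2S^{-1}$, extended by zeros, where $S=\Sigma_{JJ}$ and $J$ is the support of the maximizer.

Interpolate linearly from the covariance $\Sigma$ to $\Sigma\circ B$. The derivative of the expectation is the mean of

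$$\operatorname{tr}\big[(S\circ B_{JJ}-S)S^{-1}\big]=\operatorname{tr}\big[B_{JJ}(S\circ S^{-1}-I)\big].$$

Fiedler's inequality [12] states that $S\circ S^{-1}\succeq I$ for every real positive definite $S$. The derivative is therefore nonnegative, which proves (9).

Now let $V\in\mathcal C$. We may assume that all $\sigma_i=\sqrt{V_{ii}}$ are positive. Then $V_{ij}=\sigma_i\sigma_j\Sigma_{ij}B_{ij}$ with $B$ as above. Because $\Sigma_{ij}\ge0$ and $B_{ij}\le1$, we have $\lambda^\top(\Sigma\circ B)\lambda\le\lambda^\top\Sigma\lambda$ for $\lambda\ge0$. Rescaling each $\lambda_i$ by $\sigma_i$ and using (9), we find

$$\psi(V)\ge\Theta\big((\kappa/\sigma_i)_i\big),\qquad\text{while}\qquad A=\Theta\big((\kappa/|s_i|)_i\big).$$

The function $\Theta$ is convex and nondecreasing, so it has a subgradient $\gamma\ge0$ at $(\kappa/|s_i|)_i$. Apply the inequality $1/u-1\ge(1-u^2)/2$ with $u=\sigma_i/|s_i|$. This gives (5) with $b_i=\kappa\gamma_i/(2|s_i|)$. ∎

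*Proof of Theorem 1(a).* If $k$ is even or $\mathcal S$ is acute, $\Sigma$ has nonnegative entries for every choice of poses. Let the poses increase to a dense subset of $\mathcal S$. By monotone convergence, $\psi(V^0)$ increases to $\alpha_k^{-1}(\kappa)$. Now apply Lemma 6 and Proposition 5. ∎

### D. High dimensional convex manifolds

Let $\Pi$ be the projection onto a closed convex cone, and let $g$ be standard Gaussian. The statistical dimension of the cone is $\delta=\mathbb E|\Pi(g)|^2$ [13]. For the cone generated by $\mathcal S$, the conic decomposition used in [2] gives $\delta=\alpha_{\rm M}^{-1}(0)$.

**Lemma 7.** *Let $Y$ be a GOE matrix with off-diagonal variance one. Uniformly over closed convex cones, as $\delta\to\infty$, the expected maximum of $u^\top Yu$ over unit vectors $u$ of the cone is at least $(2-o(1))\sqrt\delta$.*

The proof is in Appendix D.

*Proof of Theorem 2.* For $\delta_0>1/2$, the convex set $\mathcal S$ is not a single point, so it has no isolated points. Take $k=1$, and let $V\in\mathcal C$ have a positive diagonal. Put $Z_i=-h_i/\sqrt{V_{ii}}$. Using in (4) only vectors $\lambda$ with one nonzero entry gives

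$$\psi(V)\ge\mathbb E(\max_iZ_i)_+^2\ge(\mathbb E\max_iZ_i)^2 .$$

Write $\rho_{ij}=\rho(s_i,s_j)$. The correlation of $Z_i$ and $Z_j$ is at most $|\rho_{ij}|\le(1+\rho_{ij}^2)/2$. Hence

$$\mathbb E(Z_i-Z_j)^2\ge1-\rho_{ij}^2=\tfrac14\,\mathbb E\big(\hat s_i^\top Y\hat s_i-\hat s_j^\top Y\hat s_j\big)^2 .$$

By the Sudakov–Fernique inequality, $\mathbb E\max_iZ_i\ge\frac12\mathbb E\max_i\hat s_i^\top Y\hat s_i$.

Since $\mathcal S$ is convex, the vectors $\hat s$ are exactly the unit vectors of its cone. For large $\delta_0$ and sufficiently dense poses, Lemma 7 therefore gives (5) with $b_i=0$ and $A=\delta/(1+\varepsilon)$. Apply Proposition 5. ∎

## V. Examples

**Small manifolds:** Write $s=(\vec s,1)$, and let $\vec t$ be standard Gaussian in $\mathbb R^D$. The scaling regime of [2] consists of shapes with $R=\max|\vec s\,|\to0$ and $\mathbb E\max\vec t\cdot\vec s\to\kappa_{\rm g}<\infty$.

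In (1), $\sqrt{F(T)}$ lies within a factor $1+o(1)$ of $\max_s(\kappa-T\cdot s^{(k)})_+$. For the lower bound use a single constraint, and for the upper bound move $T$ along $e_{D+1}^{\otimes k}$. The process $T\cdot s^{\otimes k}$ equals $t_0+\sqrt k\,\vec t\cdot\vec s$ plus terms of higher degree in $\vec s$. By Sudakov–Fernique and Gaussian concentration, the higher terms vanish uniformly and $\max(-\vec t\cdot\vec s)\to\kappa_{\rm g}$, both in $L^2$. Thus

$$\alpha_k^{-1}(\kappa)\to\mathbb E\big(\kappa+\sqrt k\,\kappa_{\rm g}-t_0\big)_+^2 .$$

This is Gardner's formula, with the manifold's effective margin multiplied by $\sqrt k$. These shapes are acute, so by Theorem 1 no feature map with $N\gg n^{k-1}$ does better.

**Wide rings:** Let $\mathcal S=\{(R\cos\omega,R\sin\omega,1)\}$, and let $R\to\infty$. The cone of $\mathcal S$ tends to a half-space of $\mathbb R^3$, so $\alpha_1^{-1}(0)\to5/2$. The cone of the matrices $\hat s\hat s^\top$ tends to the cone of positive semidefinite $2\times2$ matrices. That cone is self-dual in three dimensions, so $\alpha_2^{-1}(0)\to3/2$.

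For large $R$ and sufficiently small $\kappa$, quadratic features therefore raise the capacity from about $2/5$ to about $2/3$. They do so by folding opposite poses together, and they are optimal when $n\ll N\ll n^2$. Since part (b) with $k=2$ also applies when $N\le n$, the condition on angles cannot be dropped from part (a) for $k=1$.

**Very large expansions:** As $k\to\infty$, the lifts of any $m$ distinct poses become orthogonal, so $\liminf_k\alpha_k^{-1}\ge m/2$. Hence $\alpha_k\to0$ for every shape without isolated points. Applying Theorem 1(a) with even $k$, we see that every positive load is excluded if $N$ grows faster than all powers of $n$.

## VI. Summary and Discussion

**Summary:** For randomly oriented manifolds, the capacity formula of [2] also describes the best possible representation. Under the hypotheses of Theorem 1, separating $P$ objects with $n^{k-1}\ll P\ll n^k$ takes $(1+o(1))P/\alpha_k$ neurons. One layer of random polynomial features suffices, and neither depth nor training on other objects reduces this number.

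**Sources of untangling:** Trained networks do gain capacity [5]. Our results restrict the possible explanations. Within this ensemble, a fixed network can gain only if the manifolds contain obtuse pairs. When their statistical dimension is large, a substantial gain also requires them to be nonconvex. Any other gain must use something outside the model, such as structure shared between objects or training on the objects being classified.

**Open cases:** We have not found the exact optimum for odd $k$ and general shapes with obtuse pairs, or in the crossovers between successive steps. The upper bounds do not cover finite point clouds or margins that vanish with $N$. Correlated ensembles, where shared structure can be exploited, are the natural next case.

## Appendix A: Cavity Theory

We prove Proposition 3. The leave-one-out expansion follows El Karoui [14], and the normal approximation adapts Chatterjee's second order Poincaré argument [15]. For other analyses of convex learning beyond a single Gaussian cloud, see [16].

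**Lemma 8.** *Let $x\in\mathbb R^N$ satisfy $|x|\le C$ and $\mathbb E(v\cdot x)^4\le C/N^2$ for unit $v$. Form a matrix from at most $CN$ independent copies of $x$. Each moment of its operator norm is bounded independently of $N$.*

*Proof.* Tikhomirov [17, Theorem 1] implies the following. Suppose that $Y_1,\dots,Y_M$, with $M\ge2N$, are i.i.d., centered and isotropic, and that their one-dimensional marginals have bounded fourth moments. Then, with probability at least $1-1/N$,

$$\Big\|\sum_iY_iY_i^\top\Big\|=O\big(M+\max_i|Y_i|^2\big).$$

Attach random signs to our vectors, and add more copies if needed. Add independent Gaussian vectors so that the covariance becomes a constant times $I/N$. The Gaussian part has bounded operator norm with high probability. So for some $C'$, the norm of $\sum xx^\top$ exceeds $C'$ with probability at most $1/2$.

Now read the vectors in order, and close a block each time its sum has norm above $C'$. Each block has norm at most $C'+C^2$. By independence, $j$ blocks are closed with probability at most $2^{-j}$. ∎

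**Derivative bounds:** Consider the problem with the first $P-1$ samples, indexed by $\nu$. Let $\hat w$ be its minimizer, and put

$$z_\nu=X^{\nu\top}\hat w,\quad H=I+\sum_\nu X^\nu\nabla^2L^\nu X^{\nu\top},\quad W=\mathbb E\,\hat w\hat w^\top,\quad R=\mathbb E\,H^{-1}.$$

Write $\lesssim$ for an inequality up to a fixed polynomial in $\|[X^1,\dots,X^{P-1}]\|$. By Lemma 8, such factors have bounded moments.

The minimizer satisfies $\hat w=-\sum_\nu X^\nu\nabla L^\nu$. Differentiate this equation with respect to $(\xi^\nu)$ in a unit direction $a$. Since $H\succeq I$, we get $|\partial_a\hat w|\lesssim1$, and then

$$\sum_\nu|\partial_az_\nu|^2\lesssim1,\qquad\sum_\nu\|\partial_a\nabla^2L^\nu\|^2\lesssim1 .$$

A second differentiation gives $H\partial_a\partial_{a'}\hat w=-\sum_\nu X^\nu r_\nu$, where

$$|r_\nu|\le C\,(|a_\nu|+|\partial_az_\nu|)(|a'_\nu|+|\partial_{a'}z_\nu|),\qquad\text{so}\quad\sum_\nu|r_\nu|\lesssim1 .$$

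Put $\epsilon(v)=\max_\nu|X^{\nu\top}H^{-1}v|$. For bounded $v$ and $v'$, these estimates give

$$|\nabla_\xi(v\cdot\hat w)|\lesssim1,\qquad\|\nabla^2_\xi(v\cdot\hat w)\|\lesssim\epsilon(v),\qquad|\nabla_\xi(v'\cdot H^{-1}v)|\lesssim\epsilon(v).\tag{A1}$$

Let $(X,\ell,\xi)$ be the last sample, and let $U$ be a deterministic matrix with $\|U\|\le1$. If $v$ is a fixed linear combination of the columns of $X$ and $UX$, the fourth moment bound and a union bound give

$$\mathbb P(\epsilon(v)>u)=O(N^{-1}u^{-4}).$$

Since $\epsilon(v)$ is bounded, it tends to zero in every $L^p$, uniformly in $U$.

**A Poincaré inequality:** Let $\xi'^\nu$ be further independent standard Gaussians. Suppose that $\mathcal F$ is a function of the samples and of these Gaussians, and that it does not depend on $(X^\nu,\ell^\nu)$ whenever $|\xi^\nu|+|\xi'^\nu|<\eta$. Then its variance over *all* the randomness satisfies

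$$\operatorname{Var}\mathcal F\le C_\eta\,\mathbb E|\nabla_{\xi,\xi'}\mathcal F|^2 .\tag{A2}$$

By tensorization of variance, it suffices to check this for one index. The mean of $\mathcal F$ over the region $|\xi|+|\xi'|<\eta$ is a constant $a$ that does not depend on $(X,\ell)$. This region has positive probability. So for each $(X,\ell)$, the mean of $(\mathcal F-a)^2$ is at most $C_\eta$ times the variance over $(\xi,\xi')$. The Gaussian Poincaré inequality now gives (A2).

Because $L^\nu$ vanishes for $|\xi^\nu|\le\eta$, (A2) applies to $\hat w$ and $H^{-1}$. Together with (A1), it gives

$$X^\top U(H^{-1}-R)X\to0\quad\text{in }L^2 .\tag{A3}$$

Also $\hat w$ is odd in $(\xi^\nu)$, so it has mean zero, and (A2) gives $\|W\|=O(1)$.

**The cavity field is Gaussian:** Let $h=v\cdot\hat w$. For $u\in[0,1]$, put

$$\Gamma_u=\nabla h(\xi)\cdot\nabla h\big(u\xi+\sqrt{1-u^2}\,\xi'\big).$$

By (A1) and (A2), $\operatorname{Var}\Gamma_u\le C(\mathbb E\,\epsilon(v)^4)^{1/2}$. Apply the Gaussian covariance identity conditionally on all $(X^\nu,\ell^\nu)$. It gives

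$$\mathbb E\,he^{ith}=it\int_0^1\mathbb E[e^{ith}\Gamma_u]\,du,\qquad v^\top Wv=\int_0^1\mathbb E\,\Gamma_u\,du .$$

So, for $|t|\le1$, the characteristic function $\chi$ of $h$ satisfies

$$\chi'(t)=-t\,(v^\top Wv)\chi(t)+O\big((\mathbb E\,\epsilon(v)^4)^{1/4}\big).$$

Let $w\sim\mathcal N(0,W)$ be independent of the last sample. Conditionally on that sample, the characteristic functions of $[X,UX]^\top\hat w$ and $[X,UX]^\top w$ therefore differ by $o(1)$ in mean at each point. Their second moments are bounded, so their conditional Wasserstein-1 distance also tends to zero in mean. We may thus replace $\hat w$ by $w$ in expectations of Lipschitz functions of these fields. By Cauchy–Schwarz, the same holds for a linear function times a bounded Lipschitz function.

**Adding one manifold:** For $V\succeq0$, the equation $z+V\nabla L(z)=h$ has a unique solution. It is $z=h+V^{1/2}a$, where $a$ minimizes $L(h+V^{1/2}a)+|a|^2/2$. Put

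$$\lambda(h,V)=\nabla L(z),\qquad J(h,V)=\partial_h\lambda=(I+\nabla^2L\,V)^{-1}\nabla^2L .$$

For bounded $V$, the functions $z$, $\lambda$ and $J$ are Lipschitz in $(h,V)$. Moreover $\lambda$ and $J$ are bounded, and $J$ is symmetric.

Let $\hat\lambda$ and $\hat J$ be their values at $(X^\top\hat w,\ X^\top H^{-1}X)$. By Taylor's theorem, the gradient of the full objective at $\hat w-H^{-1}X\hat\lambda$ is $\sum_\nu X^\nu r_\nu$, with $|r_\nu|\le C\|X^{\nu\top}H^{-1}X\|^2$. Its norm is $\lesssim\max_\nu\|X^{\nu\top}H^{-1}X\|$, which tends to zero. By strong convexity, the full minimizer $w_+$ and its Hessian $H_+$ satisfy

$$w_+=\hat w-H^{-1}X\hat\lambda+o(1),\qquad H_+=H+X\nabla^2L\,X^\top+o(1).\tag{A4}$$

The errors are in Euclidean and operator norm, in $L^2$. The second equation holds because every $z_\nu$ moves by $o(1)$, uniformly in $\nu$. The Woodbury formula then gives $H_+^{-1}X\nabla^2L=H^{-1}X\hat J+o(1)$.

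**Self-consistency:** Now evaluate $\lambda$ and $J$ at $(X^\top w,\ X^\top RX)$, and put

$$\Omega=P\,\mathbb E\,XJX^\top,\qquad\Lambda=P\,\mathbb E\,X\lambda\lambda^\top X^\top .$$

Multiply the identity $I=H_+^{-1}+\sum_\mu H_+^{-1}X^\mu\nabla^2L^\mu X^{\mu\top}$ by $U$, and take the expected trace. Exchangeability, (A3), (A4) and the Gaussian replacement give

$$\operatorname{tr}U=\operatorname{tr}\big[UR(I+\Omega)\big]+o(N).$$

Treat the identity $w_+^\top Uw_+=-\sum_\mu w_+^\top UX^\mu\nabla L^\mu$ in the same way. Here $|w_+-\hat w|=O(1)$ and $|\hat w|^2=O(N)$. We find

$$\begin{aligned}\operatorname{tr}(UW)&=-P\,\mathbb E\,w^\top UX\lambda+P\,\mathbb E\,\lambda^\top X^\top RUX\lambda+o(N)\\&=-\operatorname{tr}(U\Omega W)+\operatorname{tr}(U\Lambda R)+o(N),\end{aligned}$$

where the last step is Gaussian integration by parts.

Both estimates hold for every sequence $U$ with $\|U\|\le1$. So $R(I+\Omega)-I$ and $(I+\Omega)W-\Lambda R$ have nuclear norm $o(N)$. Since $R$ and $W$ are bounded, $W-R\Lambda R$ has nuclear norm $o(N)$ as well.

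Put $\Delta=-RX\lambda$. Then $P\,\mathbb E\,\Delta\Delta^\top=R\Lambda R$ and $X^\top(w+\Delta)=z$. Exchangeability, (A3), (A4) and the Gaussian replacement give (3) in expectation. The derivative of $\min\mathcal L$ in $\xi^\mu$ is $O(1+|X^{\mu\top}w_+|)$, so (A2) bounds its variance by $O(N)$. Hence (3) holds in probability.

Finally, add to $w$ an independent Gaussian vector whose covariance is the positive part of $R\Lambda R-W$, and leave $\Delta$ unchanged. This makes (2) exact. The added covariance has trace $o(N)$, and $\mathbb E\,XX^\top\preceq CI/N$, so the right side of (3) changes by $o(N)$. ∎

## Appendix B: Structure of Polynomial Features

We prove Lemma 4. The argument is a vector-valued form of the decomposition of Gaussian polynomials by De and Servedio [18]; see also [19]. We use hypercontractivity and the product formula for Wiener chaos [20].

It suffices to show that the expected distance from the Gram matrix to the closed cone $\{\rho^{\circ k}\circ B:B\succeq0\}$ tends to zero along each nonprincipal ultrafilter on the values of $N$. Fix one, and take all limits along it. Let $\mathcal H_j$ be the Hilbert space of $L^2$-bounded sequences in the $j$-th $\mathbb R^N$-valued chaos on $\mathbb R^n$, modulo null sequences.

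**Primitive elements:** Call $v\in\mathcal H_j$ *primitive* if it is orthogonal to every product $uv'$, where $u$ is a bounded sequence in the scalar chaos of degree $i$, $v'\in\mathcal H_{j-i}$, and $1\le i\le j$.

Identify $v$ with a tensor that has $j$ symmetric input indices and one neuron index. Regard it as a matrix whose rows are indexed by $i\ge1$ of the input indices. If $v$ is primitive, the operator norm of this matrix tends to zero. To see this, take $u$ and $v'$ to be its top singular vectors.

Let $v$ and $v'$ be primitive, of degrees $j$ and $j'$. The product formula writes $v(G\hat s)\cdot v'(G\hat s')$ as a sum of chaos terms. The $l$-th term contracts the neuron index and $l$ input indices. If $l<j$, its norm is at most a constant times the operator norm above, with $i=j-l$, times $\|v'\|$. So it tends to zero, and the same holds if $l<j'$. Only the full contraction survives:

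$$v(G\hat s)\cdot v'(G\hat s')-\rho(s,s')^j\,\langle v,v'\rangle\to0\quad\text{in }L^2 .\tag{B1}$$

Here $\langle v,v'\rangle$ is the $L^2$ inner product, which vanishes if $j\ne j'$.

**Decomposition:** Every element of degree at most $j$ is a limit of finite sums $\sum_au_av_a$, with $u_a$ scalar, $v_a$ primitive and $\deg u_a+\deg v_a\le j$.

This follows by induction on $j$. Every element of $\mathcal H_0$ is primitive. The orthogonal complement of the primitives in $\mathcal H_j$ is the closed span of the degree $j$ parts of the products $uv'$. Such a part differs from $uv'$ by terms of lower degree. The induction hypothesis applies to those terms and to $v'$. Finally, multiplication by $u$ is continuous on polynomials of bounded degree, by Hölder's inequality and hypercontractivity.

**Removing low degrees:** Fix $\epsilon>0$. Approximate each $p_s$ within $\epsilon$ in $L^2$ by $\sum_au_{sa}v_a$, using one finite family of primitives $v_a$, of degrees $j_a$.

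The values of those $v_a$ with $j_a<k$ span a subspace of $\mathbb R^N$ of dimension $O(n^{k-1})=o(N)$. Let $E$ be the projection onto it. The covariance bound gives $\mathbb E|Ep_s|^2\to0$. We may therefore apply $I-E$ to each approximation. This removes the terms with $j_a<k$, and the other $v_a$ remain primitive.

By (B1), $p_s\cdot p_{s'}$ is now within $O(\epsilon)+o(1)$ in $L^1$ of $\rho(s,s')^kB_{ss'}$, where

$$B_{ss'}=\sum_{j\ge k}\rho(s,s')^{j-k}\sum_{j_a=j_{a'}=j}u_{sa}(G\hat s)\,u_{s'a'}(G\hat s')\,\langle v_a,v_{a'}\rangle .$$

This matrix is positive semidefinite by the Schur product theorem. Let $\epsilon\to0$. ∎

## Appendix C: Random Polynomial Features

We prove Theorem 1(b). Choose $\kappa'>\kappa$ with $\alpha<\alpha_k(\kappa')$.

**Gaussian lifted manifolds:** We use Gordon's inequality, as Stojnic did for points [21]. Let $Z$ be an $N\times Pq$ standard Gaussian matrix. Consider unit vectors $u=(y^\mu\lambda_\mu a_\mu)_{\mu\le P}$, with $\lambda_\mu\ge0$ and $a_\mu$ in the convex hull of the lifted shape. Gordon's inequality gives

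$$\mathbb E\min\Big[|Zu|-\kappa'\sum_\mu\lambda_\mu\Big]\ge\sqrt N-1-\mathbb E\max\sum_\mu\lambda_\mu(\kappa'-T_\mu\cdot a_\mu),$$

with independent standard Gaussian vectors $T_\mu$.

By (1) at margin $\kappa'$, we have $\kappa'-T_\mu\cdot a_\mu\le\sqrt{F(T_\mu)}\,|a_\mu|$. So the last expectation is at most $\sqrt{P/\alpha_k(\kappa')}$. By Gaussian concentration, the minimum exceeds a positive constant times $\sqrt N$ with high probability.

Let $\Gamma\succeq0$ be any matrix with $\|\Gamma-I\|\to0$. Since $\|Z\|=O(\sqrt N)$, it follows that $|Z\Gamma^{1/2}u|\ge\kappa'\sum_\mu\lambda_\mu$ for all such $u$. By the minimax theorem, some $w$ with $|w|^2\le N$ then classifies, with margin $\kappa'$, the lifted manifolds whose frames are the $P$ blocks of $Z\Gamma^{1/2}/\sqrt N$. Taking $\Gamma=I$ settles the case $k=1$, $N\le n$.

**The feature map:** Suppose that $N/n^k\to0$, and put $n'=\lfloor n/k\rfloor$. Take $k$ disjoint blocks $x^{(1)},\dots,x^{(k)}$ of $n'$ input coordinates. With $Z'$ an independent $N\times n'^k$ standard Gaussian matrix, define

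$$\Phi(x)=\Big(\frac{|x|}{\sqrt n}\Big)^{1-k}\frac{x^{(1)}\otimes\dots\otimes x^{(k)}}{n'^{k/2}},\qquad\phi=\frac{Z'\Phi}{\sqrt N}.$$

These are random polynomials of degree $k$, with a common divisive normalization.

By symmetry, $\mathbb E\,\Phi(Gs)\Phi(Gs)^\top=(1+o(1))|s|^2I/n'^k$. Also $\|Z'\|^2=(1+o(1))n'^k$ with high probability. So every $w$ with $|w|^2\le N$ gives a readout that is normalized up to a factor $1+o(1)$.

Let $Y^\mu$ be the tensor product of the $k$ row blocks of $G^\mu/\sqrt{n'}$. Then

$$\Phi(G^\mu s)=\big(|G^\mu\hat s|/\sqrt n\big)^{1-k}\,Y^\mu s^{(k)} .$$

Since $P$ is at most polynomial in $n$, the scalar factor tends to one uniformly in $\mu$ and $s$. Put $Y=[Y^1,\dots,Y^P]$ and $\Gamma=Y^\top Y$. Given the manifolds, $Z'Y$ has the law of $Z\Gamma^{1/2}$. As $\kappa'>\kappa$, it only remains to show that $\|\Gamma-I\|\to0$ in probability.

**Near orthogonality:** The diagonal blocks of $\Gamma$ tend to the identity, uniformly and in mean. By splitting the manifolds at random into two groups, the expected norm of the off-diagonal part is at most $4\,\mathbb E\|Y^\top Y'\|$, where $Y'$ is an independent copy of $Y$.

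Condition on $Y$. Let $x=Y^\top a/\|Y\|$, where $a$ is a column of $Y'$. Then $\mathbb E\,xx^\top\preceq I/n'^k$, and the Gaussian Poincaré inequality gives $\operatorname{Var}|x|^2=O(1/n)$. Put $\gamma=P/n'^k+n^{-1/4}$. By hypercontractivity, $x/\sqrt\gamma$ satisfies the hypotheses of Lemma 8 in dimension $Pq$, once we discard an event of superpolynomially small probability.

Apply that lemma to each of the $q$ families of independent columns. This gives

$$\mathbb E\|\Gamma-I\|\le o(1)+C\sqrt\gamma\;\mathbb E\|Y\|\le o(1)+C\sqrt\gamma\,\big(1+\mathbb E\|\Gamma-I\|\big).$$

Since $\gamma\to0$, the proof is complete. ∎

## Appendix D: Quadratic Forms on Convex Cones

We prove Lemma 7 by Bolthausen's method of revealing a Gaussian matrix one direction at a time [22]. For the orthant, the result is due to Montanari and Richard [23].

Take a sequence of cones with $\delta\to\infty$, and fix $\epsilon>0$. For $\tau$-correlated standard Gaussians $g$ and $g_\tau$, put $\zeta(\tau)=\mathbb E\,\Pi(g)\cdot\Pi(g_\tau)/\delta$. This is a power series with nonnegative coefficients, and $\zeta(1)=1$. Since $0\preceq\nabla\Pi\preceq I$,

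$$\delta\,\zeta'(1)=\mathbb E\operatorname{tr}(\nabla\Pi)^2\le\mathbb E\operatorname{tr}\nabla\Pi=\mathbb E\,g\cdot\Pi(g)=\delta .$$

By convexity, $\zeta(\tau)\ge\tau$ on $[0,1]$. So the recursion $\tau_0=0$, $\tau_j=\min(1,\zeta(\tau_{j-1})+\epsilon)$ first reaches one after $l\le\lceil1/\epsilon\rceil$ steps.

Put $c_j=\sqrt{\tau_j-\tau_{j-1}}$ and $h=\sum_{j\le l}c_jg_j$, with independent standard Gaussians $g_j$. Define

$$m_0=0,\quad m_j=\mathbb E[\Pi(h)\mid g_1,\dots,g_{j-1}],\quad d_j=m_j-m_{j-1},\quad a_j^2=\mathbb E|d_j|^2/\delta .$$

We have $\mathbb E|m_j|^2=\delta\zeta(\tau_{j-1})$. Hence $c_1^2\le a_1^2+\epsilon$, and $c_j\le a_j$ for $j\ge2$. It follows that $\sum_ja_jc_j\ge1-\epsilon$.

The vectors $m_j$ and $\Pi(h)$ are 1-Lipschitz functions of $(g_1,\dots,g_l)$, with mean squares at most $\delta$. By the Poincaré inequality, their inner products have variance $O(\delta)$. Pass to a subsequence on which $l$, $a_j$ and $c_j$ converge, and keep only the indices $j$ with $\lim a_j>0$.

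Applying Gram–Schmidt to the kept $d_j$ gives unit vectors $e_j$, each determined by $g_1,\dots,g_{j-1}$. The unit vector $u=\Pi(h)/|\Pi(h)|$ lies in the cone. By orthogonality of martingale increments and the variance bound, $u\cdot e_j-a_j\to0$ in probability. The degenerate cases have vanishing probability, and there we make any fixed admissible choice.

Let $E_j$ project orthogonally to the kept $e_i$ with $i\le j$, and let $E$ be the last of these projections. With independent standard Gaussians $\gamma_j$ and an independent GOE matrix $Y'$, set

$$Y=\sum_{j\text{ kept}}\Big[e_j(E_jg_j)^\top+(E_jg_j)e_j^\top+\sqrt2\,\gamma_j\,e_je_j^\top\Big]+EY'E .$$

Each $e_j$ is determined before $g_j$ is drawn. Rotation invariance and backward induction on $j$ therefore show that $Y$ is a GOE matrix.

We have $\mathbb E|(I-E_j)g_j|^2\le l$, and $g_j-c_jh$ is independent of $h$. Thus $u\cdot E_jg_j=c_j|\Pi(h)|+O(1)$ in $L^2$. Consequently

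$$\mathbb E\,u^\top Yu=2\sum_{j\text{ kept}}\mathbb E\,(u\cdot e_j)(u\cdot E_jg_j)=2\sqrt\delta\,\Big(\sum_ja_jc_j+o(1)\Big)\ge2\sqrt\delta\,\big(1-\epsilon-o(1)\big).$$

The sequence of cones and $\epsilon$ were arbitrary, so the lemma follows. ∎
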